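# ON THE VALUE OF A BOUNDED STOCHASTIC SEQUENCE WITH UNKNOWN DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Pairs $(z_1,x_1),(z_2,x_2),\ldots$ are shown to us one at a time, and if we stop at the $n$th we collect $x_n$, a number between 0 and 1. When the distribution is known, Chow and Robbins [3] describe the best expected reward $v$ by means of a sequence $\gamma_n$. They study two rules: stop when $x_n=\gamma_n$, and stop when $x_n\ge\gamma_n-\epsilon$.

Suppose that the distribution is unknown, and that we have instead $m$ complete, independent sample paths. The terms of a path may depend on each other in any way, and there is no horizon, discount factor, or mixing rate. What must be known beforehand if a fixed number of paths is to suffice, and how many are needed? We treat three kinds of prior knowledge.

(i) *A class of rules to compete with.* We can come within $\epsilon$ of its best member, for every distribution and every $\epsilon$, if and only if the histories at which its members have not yet stopped form a class of finite Vapnik–Chervonenkis dimension $d$. At fixed confidence the number of paths needed is of exact order $d/\epsilon^2$ (theorem 1). Selecting a member of the class does not in general work.

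(ii) *A class of functions, one of which gives $\gamma_n$.* For a class with a terminal state, we can approach $v$ itself if and only if the fat-shattering dimension is finite at every scale (theorem 3). If instead the set $[x_n\ge\gamma_n-\epsilon]$ lies in a known class of dimension $d$, then $O(d\epsilon^{-2}\log^2(1/\epsilon))$ paths bring us within $2\epsilon$ of $v$ (theorem 2).

(iii) *A class of sets containing $[x_n=\gamma_n]$.* Here no number of paths need suffice, even when the class has dimension 1 (theorem 4).

Thus knowing the form of the almost optimal rule is enough, while knowing the form of the optimal rule is not. We count paths only, and make no claim about computing time. Earlier general bounds grow with the horizon; they are discussed in the closing remarks.

## 2. Definitions

A *path* is a sequence $\{(z_n,x_n)\}$ with $z_n$ in a measurable space $Z$ and $0\le x_n\le1$. The state $z_n$ may include $n$ and the whole past. Let $P$ be a law on paths, and let $\mathcal F_n$ be generated by the first $n$ pairs. A *rule* is a function $t$ of the path, with values $1,2,\ldots,\infty$, such that $[t=n]\in\mathcal F_n$. An a.s. finite rule is a *stopping variable* (s.v.). Put $x_\infty=\limsup x_n$ and $V(t)=E(x_t)$.

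Let $v$ be the supremum of $V(t)$ over all s.v.'s, and $\gamma_n$ the essential supremum of $E(x_t|\mathcal F_n)$ over s.v.'s $t\ge n$. By theorem 1 and lemma 4 of [3],

$$\gamma_n=\max\big(x_n,E(\gamma_{n+1}|\mathcal F_n)\big),\qquad E(\gamma_1)=v,\tag{1}$$

$$E(x_t|\mathcal F_n)\le\gamma_n\quad\text{on }[t\ge n],\text{ for every s.v. }t.\tag{2}$$

A *procedure of size $m$* inspects $m$ independent paths with law $P$ and names a rule $\hat t$, possibly at random. Then $V(\hat t)$ is the expected reward of that rule on a new path.

A class $\mathcal G$ of functions from $Z$ to $[0,1]$ *$\alpha$-shatters* $z^1,\ldots,z^d$ if there are numbers $a_i$ such that for every $e\in\{-1,1\}^d$ some $g\in\mathcal G$ satisfies $e_i(g(z^i)-a_i)\ge\alpha$ for all $i$. The supremum of such $d$ is $\operatorname{fat}(\mathcal G,\alpha)$. For a class of sets, or of their indicators, $\operatorname{fat}(\mathcal G,1/2)$ is the dimension of Vapnik and Chervonenkis [15], which we call simply the *dimension*. We take all classes to be countable and their members measurable, to avoid questions of measurability. The letters $C,c$ denote positive absolute constants.

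A class $\Phi$ of functions with values in $[0,1]$ has *order $r$* if, for every finitely supported probability $\mu$, the empirical measure $\mu_r$ of $r$ independent draws satisfies

$$E\sup_{\phi\in\Phi}|\mu_r\phi-\mu\phi|\le1/20.\tag{3}$$

By theorem 1 of [11], for $0<u<1$ the class $\Phi$ is covered by $(2/u)^{C\operatorname{fat}(\Phi,cu)}$ balls of radius $u$ in $L_2$ of any probability measure. Taking $u=1/100$ and symmetrizing, we obtain an absolute $c_0>0$ such that

$$r\ge C\big(1+\operatorname{fat}(\Phi,c_0)\big)\ \Rightarrow\ \Phi\text{ has order }r.\tag{4}$$

## 3. Some lemmas

Fix an integer $K\ge1$ and put

$$y_n=\lfloor Kx_n\rfloor/K,\qquad R_n=\max_{i\ge n}y_i.$$

Let $\bar\gamma_n$ denote $\gamma_n$ for the rewards $y_n$, with the same $\mathcal F_n$, so that $\gamma_n-1/K\le\bar\gamma_n\le\gamma_n$. Call $n$ a *last visit* if $y_n>R_{n+1}$, or equivalently if $R_n>R_{n+1}$. A path has at most $K$ last visits. They are not s.v.'s, but they can be read from each path of the sample.

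**Lemma 1.** *If $\rho$ is a bounded s.v. and $b\in[0,1]$ is measurable $(\mathcal F_\rho)$, then*

$$b\le\bar\gamma_\rho+P[R_\rho<b\,|\,\mathcal F_\rho].$$

**Proof.** On $[\rho=n]$, stop at the first $i\ge n$ with $y_i\ge b$, or at $n'$ if that is sooner. Letting $n'\to\infty$ gives $\bar\gamma_n\ge bP[R_n\ge b|\mathcal F_n]$. ∎

**Lemma 2.** *Let $\tau$ be a bounded s.v., and let $B$ be the event that $y_n=\bar\gamma_n$ at some last visit $n<\tau$. Then $E(\bar\gamma_1)\le E(\bar\gamma_\tau)+P(B)$.*

**Proof.** Let $B_n$ be the event that such a last visit lies in $[n,\tau)$. We show by downward induction on $n$ that

$$\bar\gamma_n\le E(\bar\gamma_\tau+I_{B_n}|\mathcal F_n)\quad\text{on }[\tau\ge n].\tag{5}$$

This is trivial on $[\tau=n]$. On $[\tau>n,\ \bar\gamma_n>y_n]$ it follows from (1) and the case $n+1$.

On $[\tau>n,\ \bar\gamma_n=y_n]$ let $\nu$ be the smaller of $\tau$ and the first $i>n$ with $y_i\ge y_n$. Where $\nu<\tau$, the induction hypothesis gives $y_n\le\bar\gamma_\nu\le E(\bar\gamma_\tau+I_{B_n}|\mathcal F_\nu)$. Where $\nu=\tau$, the inequality $R_\tau<y_n$ makes $n$ a last visit and so implies $B_n$. Lemma 1 then gives the same bound for $y_n$. Conditioning on $\mathcal F_n$ proves (5). ∎

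For $u\le w$ define

$$\tau(u,w)=\text{first }n\ge w\text{ such that }y_n\ge\max(y_u,\ldots,y_w).\tag{6}$$

This is finite if $[u,w)$ contains no last visit, for then $R_w=R_u$.

**Lemma 3.** *Let $r\ge1$ and $0<\eta\le1/2$. From $C\eta^{-1}(r+\log(1/\eta))$ paths we can find an integer $N$ and a bounded rule $\theta\ge N$ such that, with probability at least $1-\eta e^{-r}$,*

$$P[y_\theta<R_N]\le\eta.\tag{7}$$

**Proof.** For a finite r.v., the maximum of $k$ independent copies is a level exceeded with probability at most $\eta/3$, except on an event of probability at most $e^{-k\eta/3}$. Apply this in turn to three independent batches of paths, with the following r.v.'s:

- the least $n\ge1$ exceeding all last visits, giving a level $N$;
- the first $n\ge N$ with $y_n=R_N$, giving $N'$;
- the first $n\ge N'$ with $y_n=R_{N'}$, giving $N''$.

Put $\theta=\min(\tau(N,N'),N'')$. If none of the three levels is exceeded, then $y_\theta=R_{N'}=R_N$. ∎

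Given $N$ and $\theta$, the *anchors* of a path are $N$ and the last visits before $N$. There are at most $K+1$ of them. For any rule $\tau$, let $\tau^\circ$ equal $\tau$ on $[\tau<N]$ and $\theta$ elsewhere. This is a bounded rule.

## 4. Fitting a set without labels

A *frame of width $M$* consists of at most $M$ points of $Z$ and at most $M$ finite sequences in $Z$, called *chains*. Given a function $\phi$, the *run* of a chain is its longest initial segment on which $\phi=1$. A set $G$ *fits* the frame if it contains every point of the frame at which $\phi=0$, and contains no term of any run. In the next lemma we see neither the values of $\phi$ nor where the runs end.

**Lemma 4.** *Let $\Phi$ have order $r$, let $0<\eta\le1/2$, and put $\lambda=\log(M/\eta)$. From $k\le Cr\lambda^2/\eta$ independent, identically distributed frames of width $M$ we can form a list of at most $\exp(Cr\lambda^2)$ sets with the following property. For every $\phi\in\Phi$ and every law of the frames, with probability at least $1-\eta e^{-r}$ some set in the list fits a new frame with probability at least $1-\eta$.*

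**Proof.** (a) Let $A$ be a multiset of points and $S$ a multiset of $r$ chains. Let $\Phi_A$ consist of the members of $\Phi$ vanishing on $A$, and let $\ell_c(\psi)$ be the length of the run of the chain $c$ for $\psi$. The game on $\Phi_A$ with payoff $\sum_{c\in S}\operatorname{sgn}(\ell_c(\psi)-\ell_c(\psi'))$ is antisymmetric and has finitely many distinct strategies, so its value is 0. Hence there is a finitely supported probability $\pi$ on $\Phi_A$ such that

$$\frac1r\sum_{c\in S}\pi\{\psi:\ell_c(\psi)\ge\ell_c(\psi')\}\ge\frac12\qquad\text{for all }\psi'\in\Phi_A.$$

Fix such a $\pi$ for each $(A,S)$ and put $f_{A,S}=\int\psi\,d\pi$, or $f_{A,S}=0$ if $\Phi_A$ is empty. If $\phi\in\Phi_A$, and $p_c$ is a term of the run of $c$ for $\phi$ for each $c\in S$, then

$$\frac1r\sum_{c\in S}f_{A,S}(p_c)\ge\frac12.\tag{8}$$

For a multiset $U$ of chains, let $F_{A,U}$ be the mean of $f_{A,S}$ when $S$ is drawn from $U$ with replacement. Put $F_{A,U}=0$ if $U$ is empty. These functions do not depend on $\phi$.

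(b) Fix $\phi$ and $k$ frames. Their *items* are the points at which $\phi=0$ and the chains with nonempty run. Write $F(c)$ for the minimum of a function $F$ on the run of $c$, and put $s=20r$. Let $D,D'$ be distributions on the two kinds of item. We claim that there are a multiset $A$ of $r$ point items and a multiset $U$ of $s$ chain items such that

$$\int F_{A,U}(z)\,dD\le\frac1{20},\qquad\int F_{A,U}(c)\,dD'\ge\frac25.\tag{9}$$

If one kind of item is absent, we take the corresponding multiset empty and omit its inequality.

By (3), choose $A$ so that its empirical measure is within $1/20$ of $D$ on all of $\Phi$. Then $\phi\in\Phi_A$, and the first inequality holds for every $U$.

Let $T=(c_1,\ldots,c_{s+1})$ be any chain items. Let $p_i$ minimize $F_{A,T}$ on the run of $c_i$, and let $\mu$ give weight $1/(s+1)$ to each $p_i$. Drawing $r$ indices with replacement produces both a multiset $S$ and an empirical measure $\mu_r$. By (8), $\mu_rf_{A,S}\ge1/2$. Since $f_{A,S}$ is an average of members of $\Phi$, taking expectations and using (3) gives $\mu F_{A,T}\ge9/20$.

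The index $i$ is drawn with probability at most $r/(s+1)<1/20$. So if $T_i$ denotes $T$ without its $i$th term, then $F_{A,T_i}\ge F_{A,T}-1/20$ everywhere, and

$$\frac1{s+1}\sum_iF_{A,T_i}(c_i)\ge\frac25.$$

Now draw the $c_i$ independently from $D'$. By symmetry, the second inequality of (9) holds on the average when $U$ consists of $s$ draws from $D'$. It therefore holds for some $U$.

(c) Give $F$ the score $1/4-F(z)$ on a point item and $F(c)-1/4$ on a chain item. By (9), against every distribution on the items some $F_{A,U}$ has mean score at least $3/20$. By the minimax theorem, some distribution on the pairs $(A,U)$ has mean score at least $3/20$ on every item. Draw $J=\lceil25\log(16M/\eta)\rceil$ pairs from it, and put

$$G=\Big\{z:\frac1J\sum_{j=1}^JF_{A_j,U_j}(z)<\frac14\Big\}.\tag{10}$$

By Hoeffding's inequality, the average score on a given item fails to be positive with probability at most $e^{-J/25}$. If it is positive on all items of a frame, then $G$ fits that frame. Hence some set of the form (10) fits all but at most $\eta k/8$ of the frames.

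(d) Our list consists of all sets (10) in which the $A_j,U_j$ are multisets of at most $s$ points or chains from the $k$ frames. Specify each set by the positions of these points and chains in the sample. The number $Q$ of specifications satisfies

$$\log Q\le2J\log\binom{Mk+s}{s}\le2Js\log\big(e(1+Mk/s)\big).$$

Take $k=\lceil C_1r\lambda^2/\eta\rceil$, so that $\log Q\le Cr\lambda(\lambda+\log C_1)$. For a sufficiently large absolute $C_1$,

$$2Js\le k/2,\qquad Qe^{-\eta k/16}\le\eta e^{-r}.$$

Fix a specification and condition on the frames it mentions, of which there are at most $k/2$. Suppose that its set fails to fit a new frame with probability greater than $\eta$. The number of failures among the remaining frames is then binomial with mean at least $\eta k/2$. By Chernoff's bound, it is at most $\eta k/8$ with probability at most $e^{-\eta k/16}$. Summing over the specifications and using (c) proves the lemma. ∎

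## 5. The fundamental theorem

Let $\mathcal T$ be a class of rules which are functions of $z_1,z_2,\ldots$. Rules which use the rewards are included by making $x_n$ part of $z_n$. For a *history* $h_n=(z_1,\ldots,z_n)$ put $\phi_t(h_n)=I_{[t>n]}$. Let $d(\mathcal T)$ be the dimension of the class $\{\phi_t:t\in\mathcal T\}$ on the space of all histories.

**Lemma 5.** *Let $\{\phi_t\}$ have order $r$, and let $0<\eta\le1/2$. From $Cr\eta^{-1}\log^2(1/\eta)$ paths we can form a list of at most $\exp(Cr\log^2(1/\eta))$ bounded rules with the following property. For every $P$ and every $t\in\mathcal T$, with probability at least $1-3\eta e^{-r}$ some $s$ in the list satisfies*

$$E(x_t-x_s)^+\le4\eta.\tag{11}$$

**Proof.** Take $K=\lceil1/\eta\rceil$, and obtain $N,\theta$ from lemma 3. From each further path make two frames. Both have the points $h_L$, where $L$ ranges over the anchors. The first has the single chain $h_1,\ldots,h_N$, and the second the single chain $h_N,\ldots,h_1$.

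Apply lemma 4 to the first frames with the class $\{\phi_t\}$, and to the second with $\{1-\phi_t\}$. For each pair $G,G'$ from the two lists put

$$w=\min(N,\text{ first }n\text{ with }h_n\in G),\qquad u=1+\max\{n<w:h_n\in G'\},$$

where the maximum of the empty set is 0. Then $\tau=\tau(u,w)$ is a rule, and we put $s=\tau^\circ$ in our list.

Consider a path on which $y_\theta=R_N$ and on which $G,G'$ fit the two frames for $\phi_t,1-\phi_t$. If $t>N$, then $w=N$ and $s=\theta$, so $x_s\ge R_N\ge x_t-\eta$.

Suppose $t\le N$. The set $G$ omits $h_n$ for $n<t$ and contains $h_L$ for every anchor $L\ge t$. The set $G'$ omits $h_n$ for $t\le n\le N$ and contains $h_L$ for every anchor $L<t$. Hence $u\le t\le w$, and $[u,w)$ contains no last visit. By (6), $\tau$ is finite and $y_s\ge y_\tau\ge y_t$, so again $x_s\ge x_t-\eta$.

By lemmas 3 and 4, with the stated probability there is a pair $G,G'$ for which the excluded paths have probability at most $3\eta$. ∎

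**Theorem 1.** *Let $d=d(\mathcal T)$.*

(a) *If $d<\infty$ and $0<\epsilon,\delta\le1/2$, there is a procedure of size at most $C\epsilon^{-2}(d+\log(1/\delta))$ which names a bounded rule $\hat t$ such that, for every $P$, with probability at least $1-\delta$,*

$$V(\hat t)\ge\sup_{t\in\mathcal T}V(t)-\epsilon.\tag{12}$$

(b) *If $\epsilon\le1/32$, any procedure which achieves (12) with probability at least $7/8$ for every $P$ has size at least $cd/\epsilon^2$. In particular there is none if $d=\infty$.*

**Proof.** (a) It suffices to take $\epsilon=2^{-J}$ and prove (12) with $C\epsilon$ in place of $\epsilon$. By (4), choose $r\le C(d+\log(1/\delta))$ so that $\{\phi_t\}$ has order $r$ and $5e^{-r}\le\delta$. For $j=1,\ldots,J$ let $\mathcal L_j$ be the list of lemma 5 for $\eta=2^{-j}$. Then $\log|\mathcal L_j|\le Crj^2$, and the lists together use at most $Cr/\epsilon^2$ paths.

Let $\hat E$ denote the average over $k=r/\epsilon^2$ further paths, and put $\lambda_j=\epsilon2^{j/2-1}\le1/2$. For a string $(s_1,\ldots,s_l)$ with $l\le J$ and $s_j\in\mathcal L_j$, put $f_1=x_{s_1}$ and $f_j=x_{s_j}-x_{s_{j-1}}$. Give the string the score

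$$\hat E(x_{s_l})-\sum_{j=1}^l\lambda_j\hat E(f_j^2).\tag{13}$$

Let $\hat t$ be the last term of a string of greatest score.

Since $e^{u-u^2}\le1+u$ for $u\ge-1/2$, we have $E\exp(\lambda_jf_j-\lambda_j^2f_j^2)\le\exp(\lambda_jE f_j)$. By Markov's inequality, except with probability $e^{-a_j}$,

$$E(f_j)\ge\hat E(f_j)-\lambda_j\hat E(f_j^2)-a_j/(k\lambda_j).$$

Take $a_j=Crj^2$ with $C$ so large that this holds for all $j$ and all choices of $f_j$, except with probability $e^{-r}$. Since $\sum_ja_j/(k\lambda_j)\le C\epsilon$, it follows that

$$V(\hat t)\ge\text{greatest score}-C\epsilon.\tag{14}$$

It remains to find a string with a good score. Fix $t\in\mathcal T$ within $\epsilon$ of the supremum in (12). Except with probability $3e^{-r}$, each $\mathcal L_j$ contains an $s_j$ satisfying (11) with $\eta=2^{-j}$. Put $e_j=V(s_j)-V(t)$. Let $l$ be the first $j$ with $e_j\ge0$, or $l=J$ if there is none. Then $e_l\ge-4\epsilon$, and

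$$E|x_{s_j}-x_t|=e_j+2E(x_t-x_{s_j})^+\le e_j+8\cdot2^{-j}.$$

Hence $E(f_j^2)\le e_j^++24\cdot2^{-j}$ for $j\le l$. The expected score of $(s_1,\ldots,s_l)$ is therefore at least

$$V(t)+e_l-\lambda_le_l^+-24\sum_j\lambda_j2^{-j}\ge V(t)-C\epsilon.$$

The score (13) is an average of $k$ independent terms in $[-2,1]$, so it falls $3\epsilon$ below its mean with probability at most $e^{-2r}$. With (14) this proves (a).

(b) Take $d$ shattered histories $h^1,\ldots,h^d$, or arbitrarily many if $d=\infty$. None is an initial segment of another, since a rule which has stopped remains stopped. Put $\rho=8\epsilon$.

For $e\in\{-1,1\}^d$ define $P_e$ as follows. Choose $i$ uniformly and follow $h^i$ with all rewards equal to $1/2$. Thereafter the state is a fixed point of $Z$ and the reward is a constant $\xi\in\{0,1\}$ with mean $1/2+e_i\rho$. Some member of $\mathcal T$ stops within $h^i$ exactly when $e_i=-1$. Compared with it, a rule loses $\rho/d$ for each $i$ at which it decides otherwise.

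Changing one sign of $e$ changes the law of the sample by a Kullback–Leibler divergence of at most $16m\rho^2/d$. If $m\le d/(32\rho^2)$, the total variation distance is at most $1/2$ by Pinsker's inequality. For uniform $e$, the fraction of wrong decisions then has mean at least $1/4$. It therefore exceeds $1/8$ with probability at least $1/7$, and in that case (12) fails. ∎

**Corollary.** *Let $S_n$ be any function of the first $n$ observations. For rational $a$, let $t_a$ be the first $n$ with $S_n\ge a$. Then $C\epsilon^{-2}\log(1/\delta)$ paths suffice to come within $\epsilon$ of $\sup_aV(t_a)$ with probability $1-\delta$, whatever $P$ may be.*

Indeed, the sets $[t_a>n]$ are nested, so $d\le1$.

The rule $\hat t$ must be allowed to lie outside $\mathcal T$. Let $\mathcal T$ be the constant rules, for which $d=1$. Let $x_1,\ldots,x_N$ be independent fair zeros and ones, except that one term with unknown index always equals 1, and let later rewards be 0. If $N$ is much larger than $2^m$, about $N2^{-m}$ indices look perfect in the sample. A constant rule chosen from the sample then earns about $1/2$, while the best one earns 1.

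## 6. Almost optimal stopping sets

We now aim at $v$ itself. The hypothesis will be that for some function $\phi$ and some $\beta\ge0$, a.s. for all $n$,

$$\gamma_n-x_n\le\alpha\Rightarrow\phi(z_n)=0,\qquad\gamma_n-x_n>\beta\Rightarrow\phi(z_n)=1.\tag{15}$$

**Lemma 6.** *Let $\Phi$ have order $r$, and let $0<\alpha,\eta\le1/2$. There is a procedure of size at most $Cr\eta^{-2}\log^2(1/(\alpha\eta))$ which names a bounded rule $\hat t$ and a number $\hat v$ with the following property. If (15) holds for some $\phi\in\Phi$, then with probability at least $1-2e^{-r}$,*

$$V(\hat t)\ge v-\beta-7\eta,\qquad|\hat v-V(\hat t)|\le\eta.$$

**Proof.** Take $K=\lceil1/\min(\alpha,\eta)\rceil$. By (15),

$$y_n=\bar\gamma_n\Rightarrow\phi(z_n)=0,\qquad\phi(z_n)<1\Rightarrow\bar\gamma_n\le y_n+\beta+\eta.\tag{16}$$

Obtain $N,\theta$ from lemma 3. From each further path make a frame whose points are the $z_L$, where $L$ ranges over the anchors. For each anchor $L$ and each $a\in\{0,1/K,\ldots,1\}$, the frame has a chain $c(L,a)$. This chain consists of the $z_n$ with $n\le L$ and $y_n\le a$, in order of decreasing $n$. The width is at most $(K+1)^2$.

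For each $G$ in the list of lemma 4, let $\tau$ be the smaller of $N$ and the first $n$ with $z_n\in G$, and take $\tau^\circ$ as a candidate. Let $D$ be the event that $G$ does not fit the frame of the path. Except with probability $e^{-r}$, (7) holds and some $G$ has $P(D)\le\eta$. We show that for this $G$,

$$V(\tau^\circ)\ge v-\beta-5\eta.\tag{17}$$

First, $\tau$ is not too late. A last visit $n<\tau$ is an anchor with $z_n\notin G$. If also $y_n=\bar\gamma_n$, then $D$ occurs by (16). Lemma 2 gives

$$v\le E(\bar\gamma_1)+\eta\le E(\bar\gamma_\tau)+2\eta.\tag{18}$$

Next, $\tau$ is not too early. Let $\rho$ be the smaller of $N+1$ and the first $i\ge\tau$ with $y_i\le y_\tau$ and $\phi(z_i)<1$. Fix $n<N$ and argue on $[\tau=n]$, where $z_n\in G$. If an anchor $L$ lies in $[n,\rho)$, then $z_n$ belongs to the run of $c(L,y_n)$, and $D$ occurs. Thus $D$ occurs if $\rho=N+1$, and also if $\rho\le N$ and $R_\rho<R_n$.

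Let $t\ge n$ be any s.v. On $[\rho\le N]$,

$$E(y_t|\mathcal F_\rho)\le\bar\gamma_\rho+P(D|\mathcal F_\rho)\le y_n+\beta+\eta+P(D|\mathcal F_\rho).$$

The first inequality follows from (2) where $t\ge\rho$, and from lemma 1 with $b=y_t\le R_n$ where $t<\rho$. The second follows from (16). The resulting bound also holds on $[\rho=N+1]$, since there $P(D|\mathcal F_\rho)=1$. Conditioning on $\mathcal F_n$ and taking the essential supremum over $t$, we get

$$\bar\gamma_\tau\le y_\tau+\beta+\eta+P(D|\mathcal F_\tau)\quad\text{on }[\tau<N].$$

On $[\tau=N]$ we use $\bar\gamma_N\le E(R_N|\mathcal F_N)$ and (7). Altogether $E(\bar\gamma_\tau)\le E(y_{\tau^\circ})+\beta+3\eta$, which with (18) gives (17).

By Hoeffding's inequality, a further sample of the stated size estimates the values of all candidates within $\eta$, except with probability $e^{-r}$. Let $\hat t$ be a candidate with the greatest estimate, and let $\hat v$ be that estimate. ∎

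**Theorem 2.** *Let $\mathcal H$ be a class of subsets of $Z$ of dimension $d$, and let $0<\alpha,\epsilon,\delta\le1/2$ and $\beta\ge\alpha$. Consider the laws $P$ for which some $H\in\mathcal H$ satisfies, a.s. for all $n$,*

$$[x_n\ge\gamma_n-\alpha]\subset[z_n\in H]\subset[x_n\ge\gamma_n-\beta].\tag{19}$$

(a) *If $d<\infty$, there is a procedure of size at most*

$$C\epsilon^{-2}\big(d+\log(1/\delta)\big)\log^2\big(1/(\alpha\epsilon)\big)$$

*which for every such $P$ gives, with probability at least $1-\delta$, both $V(\hat t)\ge v-\beta-\epsilon$ and $|\hat v-v|\le\beta+\epsilon$.*

(b) *If $\alpha=\beta=\epsilon\le1/64$ and $\delta=1/8$, any such procedure has size at least $c(d-1)/\epsilon^2$.*

**Proof.** (a) Apply (4) and lemma 6 to the functions $1-I_H$, with $\eta=\epsilon/8$.

(b) Let $z^0,\ldots,z^{d-1}$ be shattered. Use the laws $P_e$ of theorem 1(b) with $\rho=16\epsilon$, the one-term histories $z^1,\ldots,z^{d-1}$, and $z_n=z^0$ for $n\ge2$. Then (19) holds for any $H$ which contains $z^0$ and exactly those other $z^i$ with $e_i=-1$. The same calculation gives the bound. ∎

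Next suppose that, for some $g$ in a class $\mathcal G$ of functions from $Z$ to $[0,1]$ and a given $b\ge0$,

$$|\gamma_n-\max(x_n,g(z_n))|\le b\quad\text{a.s. for all }n.\tag{20}$$

By (1), this holds if $g(z_n)$ is within $b$ of $\gamma_n$, or within $b$ of the continuation value $E(\gamma_{n+1}|\mathcal F_n)$.

**Theorem 3.** (a) *Let $0<\epsilon,\delta\le1/2$. If $\operatorname{fat}(\mathcal G,c\epsilon)<\infty$, there is a procedure of size at most*

$$C\epsilon^{-2}\big(\operatorname{fat}(\mathcal G,c\epsilon)+\log(1/\delta)\big)\log^2(1/\epsilon)$$

*which for every $P$ satisfying (20) gives, with probability at least $1-\delta$, both $V(\hat t)\ge v-2b-\epsilon$ and $|\hat v-v|\le2b+\epsilon$.*

(b) *Suppose that $Z$ has a terminal state $\partial$ at which every $g\in\mathcal G$ vanishes. For $b=0$ and $\delta=1/8$, any such procedure has size at least $\operatorname{fat}(\mathcal G,8\epsilon)/8$.*

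**Proof.** (a) Put $\eta=\epsilon/10$. On the state space $Z\times[0,1]$ define

$$\phi_g(z,x)=\min\big(1,(g(z)-x-b-\eta)^+/\eta\big).$$

Then (20) implies (15) with $\alpha=\eta$ and $\beta=2b+2\eta$. If the $\phi_g$ $c_0$-shatter points $(z^i,x^i)$ with levels $a_i$, then $\mathcal G$ $c_0\eta$-shatters the $z^i$ with levels $x^i+b+\eta+\eta a_i$. Now apply (4) and lemma 6.

(b) Let $z^1,\ldots,z^d$ be $8\epsilon$-shattered, with levels $a_i$ and functions $g_e$. Under $P_e$, choose $i$ uniformly and put $(z_1,x_1)=(z^i,a_i)$. For $n\ge2$ put $(z_n,x_n)=(\partial,\xi)$, where $\xi\in\{0,1\}$ has mean $g_e(z^i)$. Then (20) holds with $b=0$, and each wrong decision at time 1 costs at least $8\epsilon/d$.

For uniform $e$, the sample carries at most $m$ bits of information about $e$. By Fano's inequality, the mean fraction of wrong decisions has binary entropy at least $1-m/d$. If $m\le d/8$, this mean is at least $1/4$, and we conclude as in theorem 1(b). ∎

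**Corollary.** *For a class with a terminal state and $b=0$, procedures as in theorem 3 exist for all $\epsilon,\delta$ if and only if $\operatorname{fat}(\mathcal G,\alpha)<\infty$ for every $\alpha>0$.*

By [1], this is the condition under which $\mathcal G$ satisfies the Glivenko–Cantelli theorem uniformly over all distributions.

## 7. The r.v. $\sigma$

Let $\sigma$ be the first $n$ with $x_n=\gamma_n$. It is natural to expect that theorem 2 has an analogue for $\alpha=\beta=0$, when $\mathcal H$ contains the set which defines $\sigma$. We show that it does not.

In our examples the reward returns repeatedly to one height, like the teeth of a saw. Anything lower may occur between the teeth without making it optimal to stop, provided the sequence is unlikely to end there. We shall construct samples which can be read as such saws in many different ways.

Fix an integer $Q$. A *word* is a finite string of rationals in $[0,1/2]$ which ends in 0. Its zeros are *gaps*, and its other letters are *heights*. Let $\Delta=(a,b]\subset(0,1/2]$ have rational endpoints. A *scheme in $\Delta$* consists of:

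- a height $h\in\Delta$ and a positive integer $q$ with $h-1/q\ge a$;
- for each $r\le Q$, a string $A_r$ not containing $h$;
- for each $r\le Q$, words $B_{r,1},\ldots,B_{r,q^2}$ with all letters at most $h-1/q$.

Its $r$th word with $\nu$ teeth is the concatenation

$$A_r\,hB_{r,1}\,hB_{r,2}\cdots hB_{r,\nu}.\tag{21}$$

Random words $W_1,\ldots,W_Q$ are *toothed in $\Delta$ given $Y$* if there are a random scheme $\Sigma$ in $\Delta$ and r.v.'s $\nu_1,\ldots,\nu_Q$ with two properties. Each $W_r$ is the $r$th word of $\Sigma$ with $\nu_r$ teeth, and given $(Y,\Sigma)$ the $\nu_r$ are independent and uniform on $\{1,\ldots,q^2\}$.

**Lemma 7.** *For every $T\subset\{1,\ldots,Q\}$, every integer $L\ge1$, and every $\Delta$, there is a finite probability space carrying random words $W_r(i)$, for $r\le Q$ and $i\in\{1,\ldots,L\}^T$, with heights in $\Delta$, such that:*

(a) *for $r\in T$, $W_r(i)$ depends on $i$ only through $i_r$; writing it $W_r[i_r]$, no two of $W_r[1],\ldots,W_r[L]$ have a height in common;*

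(b) *for $r\notin T$, $W_r(i)$ depends on $i$ only through the $i_s$ with $s<r$;*

(c) *for every $i$, the words $W_1(i),\ldots,W_Q(i)$ are toothed in $\Delta$ given $Y(i)=(W_r[l]:r\in T,\ l<i_r)$.*

**Proof.** We use induction on $\sum_{r\in T}2^r$. For empty $T$, take $h=b$ and $q\ge1/(b-a)$, and let $W_r$ consist of $\nu_r$ repetitions of the pair of letters $h,0$.

Otherwise let $k$ be the least element of $T$. The lemma holds for

$$T'=(T\setminus\{k\})\cup\{1,\ldots,k-1\}.$$

Divide $\Delta$ into equal intervals $\Delta_1,\ldots,\Delta_L$, numbered from the top down. For each $r\in T'$, begin with a string $X_r$ consisting of one gap if $r<k$, and of $L$ gaps if $r>k$.

We perform $L$ rounds. Before round $p$, let $L_p$ be a nonrandom bound on the number of gaps in any $X_r$. Take a system $W^p$ as in the lemma for $(T',L_p,\Delta_p)$, independent of the other rounds. For every $r\in T'$ and every $j$, replace the $j$th gap of $X_r$ by $W^p_r[j]$. In this way each original gap grows into a word, its *descendant*.

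Fix $i\in\{1,\ldots,L\}^T$, put $p=i_k$, and set $i_r=1$ for $r<k$. For $r\in T'$, let $j_r$ be the number of gaps, just before round $p$, in the descendants of the first $i_r$ original gaps of $X_r$. Put $j=(j_r)_{r\in T'}$ and define

$$W_r(i)=\begin{cases}\text{the final descendant of the }i_r\text{th original gap of }X_r,&r\in T',\\ W_r^p(j),&r\notin T'.\end{cases}$$

By (b) for $T'$, the word $W_k^p(j)$ involves only $j_1,\ldots,j_{k-1}$. Thus $W_k(i)$ depends on $i$ only through $p$, and its heights lie in $\Delta_p$. This gives (a) for $r=k$. For the other $r\in T$, distinct descendants use distinct words $W_r^{p'}[\,\cdot\,]$ in each round $p'$, and distinct rounds use disjoint intervals, so (a) follows from (a) for $T'$. For $r<k$, the word $W_r(i)$ does not depend on $i$. For the remaining $r$, (b) follows from (b) for $T'$, since $j_s$ depends on $i$ only through $p$ and $i_s$.

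To prove (c), condition on all the systems except $W^p$, which fixes $j$. Apply (c) to $W^p$ at the index $j$, obtaining $\Sigma$ and $\nu_1,\ldots,\nu_Q$. Condition further on $\Sigma$ and on the words $W^p_r[l]$ with $r\in T'$ and $l<j_r$. The $\nu_r$ remain independent and uniform.

The word which replaces a gap depends only on the number of gaps to its left. Hence the conditioning determines the final descendants of the original gaps before the $i_r$th. It also determines $W_k[l]$ for $l<p$. So it determines $Y(i)$.

For $r\notin T'$, the word $W_r(i)$ already has the form (21). For $r\in T'$, the descendant of the $i_r$th gap just after round $p$ is a determined string followed by $W_r^p[j_r]$. That string does not contain $h$, by (a) for $T'$ and the disjointness of the intervals, and we absorb it into $A_r$.

The later rounds replace the gaps of $A_r,B_{r,1},B_{r,2},\ldots$ by words which are determined by the conditioning, since the number of gaps to the left of any one of them does not involve $\nu_r$. The new letters lie below $\Delta_p$, and so are at most $h-1/q$. Thus $W_r(i)$ has the form (21), with the same $h,q,\nu_r$, for a scheme determined by the conditioning. This proves (c). ∎

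Let $Z$ consist of a point $\partial$ and the pairs $(a,\kappa)$ with $a$ rational and $\kappa\in\{0,1\}$. The sets $H_h=\{(h,1),\partial\}$ form a class $\mathcal H$ of dimension 1.

**Theorem 4.** *For every $m$ and every procedure of size $m$, there are a law $P$ and a set $H\in\mathcal H$ such that*

$$[x_n=\gamma_n]=[z_n\in H]\quad\text{a.s. for all }n,\tag{22}$$

*and yet the mean of $V(\hat t)$ is at most $v-1/5$. Under $P$ the paths are constant after a bounded time, so that $\sigma$ is optimal.*

**Proof.** Let $\eta$ be small and rational, and put $\Delta=(1/2-\eta,1/2]$. To a scheme $\Sigma$ in $\Delta$ we attach a law $P_\Sigma$. Choose independently $r$ uniform on $\{1,\ldots,Q-1\}$, $\nu$ uniform on $\{1,\ldots,q^2\}$, and a fair coin $\kappa(a)\in\{0,1\}$ for each rational $a$. Read the word (21) from left to right, showing the state $(a,\kappa(a))$ and the reward $a$ at each letter $a$. Thereafter show the state $\partial$ and the constant reward

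$$\xi=\begin{cases}1,&\kappa(h)=0,\\0,&\kappa(h)=1,\ \nu\le q^2-q,\\h,&\kappa(h)=1,\ \nu>q^2-q.\end{cases}$$

We verify (22) with $H=H_h$.

- At $\partial$ we have $x_n=\gamma_n$.
- Before the first $h$, we can wait for it, stop there if $\kappa(h)=1$, and otherwise wait for $\partial$. Hence $\gamma_n\ge(1+h)/2>x_n$. The same rule shows that $v\ge3/4-\eta$.
- Once $\kappa(h)=0$ has been seen, $\gamma_n=1>x_n$ until the word ends.
- At the state $(h,1)$ no later reward exceeds $h$, so $x_n=\gamma_n$.
- Within $B_{r,l}$, when $\kappa(h)=1$, waiting for the next $h$ or $\partial$ earns $h$ unless $\nu=l\le q^2-q$. Even given $r$, this has conditional probability at most $1/(q+1)$. Hence $\gamma_n>h-1/q\ge x_n$.

Now apply lemma 7 with $T=\{Q\}$. By (b), the words $W_1,\ldots,W_{Q-1}$ do not depend on the index. By (c), for each $p\le L$ they come from a scheme $\Sigma_p$, with height $h_p$ and numbers of teeth $\nu_r^p$. Since $h_p$ occurs in $W_Q[p]$, the $h_p$ are distinct by (a).

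Choose $p$ uniformly from $\{1,\ldots,L\}$, independently of the words and schemes. Draw $m+1$ paths from $P_{\Sigma_p}$, the last being the path on which $\hat t$ is used. Let $r_s,\kappa_s,\xi_s$ belong to the $s$th path. When the $r_s$ are distinct, we may use $\nu^p_{r_s}$ as the number of teeth in the $s$th path. Since $1/q\le\eta$, the experiment then agrees with the following one, except on an event of probability at most

$$(m+1)^2/(Q-1)+(m+1)\eta.\tag{23}$$

In the second experiment the $s$th path reads the word $W_{r_s}$, whatever $p$ may be, and $\xi_s=1-\kappa_s(h_p)$.

In this second experiment, reveal all the words, schemes, indices $r_s$, and coins, together with $\xi_1,\ldots,\xi_m$. The conditional law of $p$ is uniform on

$$\Lambda=\{p':1-\kappa_s(h_{p'})=\xi_s\text{ for all }s\le m\}.$$

Here $|\Lambda|-1$ is binomial with parameters $L-1$ and $2^{-m}$. Given $\Lambda$, the coins $\kappa_{m+1}(h_{p'})$ are independent and fair. Therefore the conditional mean of $\xi_{m+1}$ tends to $1/2$ in probability as $L\to\infty$.

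Whether $\hat t$ stops before $\partial$ is decided by what has been revealed and by the procedure's own randomization. If it stops before $\partial$ it earns at most $1/2$, and otherwise it earns $\xi_{m+1}$. Its mean reward is thus at most $1/2+o(1)$.

Choose $Q$ and $\eta$ to make (23) small, and then take $L$ large. The mean of $v-V(\hat t)$ over the random law $P_{\Sigma_p}$ exceeds $1/5$, so the same is true for at least one of these laws. ∎

**Remarks.** 1. Egloff [4] and Belomestny [2] bound the error of stopping rules fitted to sample paths for a fixed finite horizon $N$, with bounds that depend on $N$. Goel, Dann, and Brunskill [6] maximize the empirical reward and obtain complexity of order $d\log N$ for stopping sets of dimension $d$. Jin, Kesselheim, Ma, and Singla [10] obtain bounds free of $N$ in two cases: independent rewards, and dependent rewards with thresholds on the reward itself that change only at prescribed times. The example after theorem 1 shows that maximizing the empirical reward over the class cannot give that theorem.

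2. The rules "stop when $z_n=j$," $j=1,2,\ldots$, come from sets of dimension 1 but have $d(\mathcal T)=\infty$. So theorem 2 is not a consequence of theorem 1, and by theorem 1(b) some hypothesis on $P$ is needed in it.

3. When the labels and runs are visible, lemma 4 is a form of robust learning. Montasser, Hanneke, and Srebro [13] showed that this is possible for classes of finite dimension, but in general only by leaving the class. Sample size linear in the dimension was obtained by Montasser [12] by averaging over resamples, which is the device of step (b); see also [7]. The game in step (a), which lets us dispense with seeing the runs, gives the maximal lottery of voting theory [5]. Steps (c) and (d) follow the minimax and compression method of [14]. Listing candidates from unlabeled data and then testing them is as in [9], and (13) is a form of chaining. The recursion in lemma 7 resembles that of Hart and Sharir [8].

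4. We do not know whether the factor $\log^2(1/\epsilon)$ in theorem 2 is needed when $\alpha=\epsilon$. The two bounds of theorem 3 decide when a finite sample suffices, but they do not match in rate.
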